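\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{No Penalty Factor Makes Layerwise Variational Inference Bayesian in Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a neural network is trained by Variational Inference, the Kullback--Leibler penalty is often multiplied by a factor $\lambda<1$. We determine the effect of this factor in networks of large width $M$, with the usual Gaussian prior, when the approximate posterior makes the layers independent. Deep ReLU networks with Gaussian posteriors and normalized inputs go through three transitions. The predictive mean is constant above $\lambda\asymp M^{-1/2}$, is a quadratic polynomial down to $M^{-2/3}$, and interpolates the data below. The predictive variance stays at its prior level down to $M^{-1}$. For the standard activation functions, at any depth, and even with arbitrary distributions inside each layer, no choice of $\lambda$ recovers the Bayesian posterior. An obstruction on the variance persists for non-Gaussian i.i.d.\ priors.
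\end{abstract}

\section{Introduction}

In Variational Inference (VI), a neural network is described by a distribution $\beta$ over its parameters $\theta$, chosen in a variational family so as to minimize
\begin{align}
\cL(\beta)=\E_{\theta\sim\beta}\,\ell(\theta)+\lambda\,\KL(\beta\|\alpha). \label{eq:loss}
\end{align}
Here $\ell$ is the negative log-likelihood and $\alpha$ is the prior. Bayes' rule prescribes the \emph{penalty factor} $\lambda=1$. Smaller values often predict better, which is the variational form of the ``cold posterior effect'' \citep{wenzel}.

\citet{wco} characterized the penalties that come from a prior. They then proposed a value of $\lambda$, taking the usual initialization distribution as the prior. Their value does not depend on the size of the network. They observed that the best $\lambda$ does depend on the architecture, and left open whether a better prior would remove the discrepancy.

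We study these questions for fully connected networks of width $M$. We call $\beta$ \emph{layerwise} if it makes the layers independent. Nothing is assumed inside a layer, so this covers mean-field posteriors \citep{graves}, Kronecker-factored posteriors \citep{zhang} and per-layer normalizing flows \citep{louizos}.

\paragraph{What does the network learn with a given penalty factor?}
Consider regression with a ReLU network having at least two hidden layers, a Gaussian layerwise posterior, and inputs of equal norm. As $M\to\infty$, Theorems~\ref{thm:phases} and~\ref{thm:cold} give the following limits on the training set.
\begin{center}
\begin{tabular}{lll}
\toprule
Penalty factor & Predictive mean & Predictive variance\\
\midrule
$M^{-1/2}\ll\lambda\ll1$ & best constant & prior level\\
$M^{-2/3}\ll\lambda\ll M^{-1/2}$ & best quadratic polynomial & prior level\\
$M^{-1}\ll\lambda\ll M^{-2/3}$ & interpolates the labels & prior level\\
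$\lambda\ll M^{-1}$ & interpolates the labels & zero\\
\bottomrule
\end{tabular}
\end{center}
``Prior level'' means the prior variance, less the variance of a random additive constant. With a mean-field posterior, the polynomial has no cross terms. The exponents do not depend on the depth.

\paragraph{Can a penalty factor, or another prior, restore Bayesian inference?}
The Bayesian posterior reduces the variance without interpolating noisy labels. A layerwise posterior cannot do both, because interpolation is much cheaper for it than variance reduction. So no $\lambda$ recovers the Bayesian posterior (Corollary~\ref{cor:never}). Changing the law of the weights does not remove the cost of a small variance, which remains at least proportional to $M$ (Theorem~\ref{thm:prior}).

\medskip
The contributions are the following:
\begin{enumerate}
\item we bound the predictive law, mean and variance of every layerwise posterior in terms of its divergence from the prior, for any depth and Lipschitz activation (Theorem~\ref{thm:main});
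\item we compute the infinite-width limit of the mean for untempered VI, which was known for odd activations but not, to our knowledge, for ReLU (Corollary~\ref{cor:fixed});
\item we show that one independence cut between two layers already prevents learning (Proposition~\ref{prop:cut}), and we treat non-Gaussian priors (Theorem~\ref{thm:prior});
\item we establish the table above, and identify the penalty that the prior induces on functions at the first transition (Theorem~\ref{thm:phases});
\item we prove that no sequence of penalty factors yields the Bayesian posterior (Theorem~\ref{thm:cold} and Corollary~\ref{cor:never}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the setting. The general bounds are proved in Section~\ref{sec:main}. They are applied to deep ReLU networks in Section~\ref{sec:relu}, and to the choice of $\lambda$ in Section~\ref{sec:factor}. Section~\ref{sec:discussion} discusses the hypotheses and the cases left open.

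\section{Related Work}\label{sec:related}

Wide networks with Gaussian priors converge to a Gaussian process \citep{neal,matthews}, and their exact posteriors converge to its posterior \citep{hron}. Variational posteriors behave differently, and \citet{trippe} observed that they underfit.

The closest result is due to \citet{coker}. For mean-field Gaussian posteriors, untempered loss and odd activations, they proved that the predictive distribution tends to the prior as the width grows, up to the output bias. They also gave finite-width bounds, and a counterexample showing that the conclusion fails for ReLU. We follow their plan of bounding the predictions by the divergence from the prior. We remove the restrictions on the activation and on the distribution inside each layer, and we find the exact scales at which learning begins.

Deep mean-field networks can \emph{represent} rich predictive distributions \citep{foong,farquhar}. Our results concern the distribution that the loss \emph{selects}. \citet{ober} argued that correlations between layers are essential, and built a family that contains them. Proposition~\ref{prop:cut} proves that they are necessary in wide networks.

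\citet{huix} and \citet{descours} study one hidden layer with an output averaged over the neurons, and scale the penalty by the inverse width to obtain a nondegenerate limit. We use the fan-in scaling of standard initializations and allow any depth. The influence of the prior on the cold posterior effect was studied empirically by \citet{fortuin}. \citet[Section 6]{wco} absorb $\lambda$ into the prior variance. This is valid when the posterior variances are fixed, but not when they are trained, since $\lambda$ also multiplies the entropy. We therefore keep the two separate.

Our main tools are the transport inequality of \citet{talagrand} and the entropy argument of \citet{bobkov}. Theorem~\ref{thm:prior} is related to the anti-concentration of inner products of independent high-entropy vectors \citep{chakrabarti,vidick}. Its proof conditions one vector forwards and the other backwards, a device borrowed from communication complexity \citep{barak}.

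\section{Variational Inference in Wide Networks}\label{sec:setup}

\paragraph{Network and prior.}
Fix a Lipschitz activation $\varphi$, an input dimension $d$ and a number $L\ge1$ of hidden layers. For $x\in\R^d$, let $z^0(x)=(x,1)$ and
\begin{align*}
h^l=\theta^lz^{l-1}\in\R^M,\qquad z^l=\Big(\frac{\varphi(h^l)}{\sqrt M},\,1\Big)\quad(1\le l\le L),\qquad f(x)=\theta^{L+1}z^L(x)\in\R.
\end{align*}
The last column of $\theta^l$ contains the biases. Under the prior $\alpha$, all entries are independent $\cN(0,1)$. This is the usual fan-in prior, with any fixed gain included in $\varphi$.

Let $K^0(x,x')=1+x\cdot x'$ and $K^l(x,x')=1+\E[\varphi(H(x))\varphi(H(x'))]$, where $H$ is a centered Gaussian process with covariance $K^{l-1}$. Under $\alpha$, $z^l(x)\cdot z^l(x')\to K^l(x,x')$ in probability, and $f$ tends to the Gaussian process with covariance $K:=K^L$ \citep{matthews}. With $Z\sim\cN(0,1)$, put
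\begin{align*}
F_1(r)=\E\varphi(rZ),\qquad F_2(r)=1+\E\varphi(rZ)^2,\qquad \bar r_l(x)=\sqrt{K^l(x,x)},
\end{align*}
so that $\bar r_l^2=F_2(\bar r_{l-1})$. We will use
\begin{align*}
m(x)=F_1(\bar r_{L-1}),\qquad
A(x)=\frac{F_1'(\bar r_{L-1})}{2\bar r_{L-1}}\prod_{l=1}^{L-2}\frac{F_2'(\bar r_l)}{2\bar r_l}\quad(L\ge2).
\end{align*}
Both depend on $x$ only through $|x|$, and both vanish if $\varphi$ is odd. We split the kernel as
\begin{align*}
K=K^\flat+K^\circ,\qquad K^\flat(x,x')=1+m(x)m(x').
\end{align*}

\paragraph{Loss.}
The data are distinct inputs $x_1,\dots,x_n$ and labels $y\in\R^n$. Kernels are identified with their $n\times n$ matrices. Unless stated otherwise, $\ell=\frac12\sum_i(f(x_i)-y_i)^2$. Without constraint on $\beta$, the minimizer of \eqref{eq:loss} for $\lambda=s^2$ is the Bayesian posterior with noise variance $s^2$. Its mean and covariance on the training set tend to
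\begin{align}
K(K+s^2I)^{-1}y\qquad\text{and}\qquad K-K(K+s^2I)^{-1}K. \label{eq:bayes}
\end{align}

\begin{example}\label{ex:families}
We consider three nested layerwise families:
\begin{itemize}
\item $\cB_D$, the Gaussian distributions with diagonal covariance;
\item $\cB_G$, the layerwise Gaussian distributions, with any covariance inside each layer;
\item $\cB_A$, all layerwise distributions.
\end{itemize}
\end{example}

A sequence $(\beta_M)$ in a family is a sequence of \emph{near-minimizers} if $\cL(\beta_M)\le\inf\cL+o(1)$. The factor $\lambda>0$ may depend on $M$. If the family contains $\alpha$, comparison with $\alpha$ gives
\begin{align}
\cL(\beta_M)=O(1),\qquad \KL(\beta_M\|\alpha)=O(1/\lambda). \label{eq:budget}
\end{align}

\section{Predictions of Layerwise Posteriors}\label{sec:main}

We write $\kappa=\KL(\beta\|\alpha)$ and $\eta=(\kappa+1)/M$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|X\|=(\E|X|^2)^{1/2}$, and $\one$ is a vector of ones. Constants $C$ may depend on $\varphi$, $d$, $L$ and a bound on the inputs, but never on $M$ or $\beta$. Where a dataset is fixed, they may also depend on it.

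\subsection{Reminder on Entropy Inequalities}

Let $\gamma$ be a standard Gaussian distribution and $\nu$ a distribution with $\KL(\nu\|\gamma)=\kappa<\infty$. We use four classical facts.

\paragraph{Transport.} There is a coupling of $\theta\sim\nu$ and $G\sim\gamma$ with $\|\theta-G\|^2\le2\kappa$ \citep{talagrand}.

\paragraph{Change of measure.} For $t>0$, the Donsker--Varadhan inequality reads
\begin{align}
\E_\nu F\le t^{-1}\big(\kappa+\ln\E_\gamma e^{tF}\big). \label{eq:DV}
\end{align}

\paragraph{Moments.} If $\nu$ has mean $a$ and covariance $S$ with eigenvalues $s_k$, then
\begin{align}
2\kappa\ \ge\ 2\,\KL(\cN(a,S)\|\gamma)=|a|^2+\sum_k(s_k-1-\ln s_k)\ \ge\ |a|^2+\sum_k(\sqrt{s_k}-1)^2. \label{eq:moments}
\end{align}

\paragraph{Superadditivity.} The divergences of the marginals of $\nu$ on disjoint sets of coordinates add up to at most $\kappa$.

\subsection{Main Results}

Let $\beta$ be layerwise. Applying the transport inequality to each layer, we write $\theta^l=G^l+\Delta^l$, where $G\sim\alpha$, $\sum_l\|\Delta^l\|^2\le2\kappa$, and \emph{the pairs $(G^l,\Delta^l)$ are independent}. A subscript $0$ marks quantities computed with the weights $G$. For any random vector $u$ independent of the $l$-th pair,
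\begin{align}
\|\Delta^lu\|\le\sqrt{2\kappa}\,\|u\|,\qquad\|\theta^lu\|\le(\sqrt M+\sqrt{2\kappa})\|u\|. \label{eq:op}
\end{align}
Put $\bar z(x)=(m(x)\one/\sqrt M,\,1)$, so that $\bar z(x)\cdot\bar z(x')=K^\flat(x,x')$.

\begin{lemma}\label{lem:coupling}
Suppose $\kappa\le C_0M$. Then, with $C$ depending also on $C_0$,
\begin{align*}
\big\||z_0^l|-\bar r_l\big\|\le\frac C{\sqrt M},\qquad
\|z^l-z_0^l\|\le C\sqrt{\frac\kappa M},\qquad
\E(z^L-\bar z)(z^L-\bar z)^T\preceq C\eta I.
\end{align*}
\end{lemma}

\begin{proof}
Given $|z_0^{l-1}|=r$, the variable $X=|z_0^l|$ is a $(Cr/\sqrt M)$-Lipschitz function of a standard Gaussian vector, and $\E X^2=F_2(r)$. Any $X\ge0$ satisfies $\E(X-\|X\|)^2\le2\Var X$. By the Gaussian Poincar\'e inequality, $X$ is thus within $Cr/\sqrt M$ of $\sqrt{F_2(r)}$ in $L^2$. Since $\sqrt{F_2}$ is Lipschitz, the first bound follows by induction.

The second bound follows by induction from \eqref{eq:op} and
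\begin{align*}
h^l-h_0^l=\theta^l(z^{l-1}-z_0^{l-1})+\Delta^lz_0^{l-1}.
\end{align*}

Given $|z_0^{L-1}|=r$, the first $M$ coordinates of $z_0^L$ are independent, with mean $F_1(r)/\sqrt M$ and variance at most $Cr^2/M$. As $F_1$ is Lipschitz, the first bound gives $\E(z_0^L-\bar z)(z_0^L-\bar z)^T\preceq(C/M)I$. Combining this with the second bound gives the third.
\end{proof}

For a hidden layer $l$ and a deterministic $z$, we measure the departure from the prior by
\begin{align*}
D_1^l(z)=\E\varphi(\theta^lz)-F_1(|z|)\one,\qquad
D_2^l(z)=1+\tfrac1M\E|\varphi(\theta^lz)|^2-F_2(|z|).
\end{align*}
Both vanish at $z=0$. The next lemma shows that they also vary slowly.

\begin{lemma}\label{lem:lipschitz}
If $\kappa\le M$, then for all $z,z'$,
\begin{align*}
|D_1^l(z)-D_1^l(z')|&\le C\sqrt\kappa\,|z-z'|,\\
|D_2^l(z)-D_2^l(z')|&\le C\sqrt{\kappa/M}\,(1+|z|+|z'|)\,|z-z'|.
\end{align*}
\end{lemma}

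\begin{proof}
Let $\theta_j$ be the rows of $\theta^l$. For a unit vector $v$, set $F=\sum_jv_j(\varphi(\theta_jz)-\varphi(\theta_jz'))$. Under $\alpha$, the terms are independent and bounded by $C|v_j||\theta_j(z-z')|$, hence sub-Gaussian. So $\ln\E_\alpha e^{t(F-\E_\alpha F)}\le Ct^2|z-z'|^2$. Apply \eqref{eq:DV} and optimize over $t$ and $v$.

Next set $F=\pm M^{-1}\sum_j(\varphi(\theta_jz)^2-\varphi(\theta_jz')^2)$ and $B=(1+|z|+|z'|)|z-z'|$. Each difference of squares is a product of two sub-Gaussian variables, so its sub-exponential norm is at most $CB$. Hence $\ln\E_\alpha e^{t(F-\E_\alpha F)}\le Ct^2B^2/M$ for $0\le t\le M/(CB)$ \citep[Sections 2.5--2.7]{vershynin}. Apply \eqref{eq:DV} with $t=\sqrt{\kappa M}/(CB)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\beta$ be layerwise with $\kappa\le M$. Let $(\mu,b)\in\R^M\times\R$ be the mean of $\theta^{L+1}$, and set
\begin{align*}
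c=\frac1{\sqrt M}\sum_j\mu_j,\qquad\delta(x)=\E|z^1(x)|^2-\bar r_1(x)^2.
\end{align*}
\begin{enumerate}
\item[(i)] There are random variables $U,U'$, the same for all $x$, such that
\begin{align*}
\|f(x)-f_0(x)-U-U'm(x)\|\le C(\kappa+1)/\sqrt M .
\end{align*}
\item[(ii)] If $L\ge2$, there is a function $\rho$ with $|\rho|\le C\kappa/\sqrt M$ such that
\begin{align*}
\big|\E f(x)-b-c\,m(x)-\rho(|x|)-c\,A(x)\delta(x)\big|\le C(\kappa+1)^{3/2}/M .
\end{align*}
\item[(iii)] For fixed inputs $x_i$ and a unit vector $v\in\R^n$, there is a sequence $\eps_M\to0$, independent of $\beta$, such that
\begin{align*}
\Var\Big(\sum_iv_if(x_i)\Big)\ge v^TK^\circ v-C\sqrt{\kappa/M}-\eps_M .
\end{align*}
If $\theta^{L+1}$ has a diagonal covariance, $K^\circ$ can be replaced by $K-\one\one^T$.
\end{enumerate}
\end{theorem}

By (ii), as long as $\kappa\ll M^{2/3}$, the mean of a deep network depends on the direction of $x$ only through one number, the mean energy of the first layer.

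\begin{proof}
(i) We have
\begin{align*}
f-f_0-\Delta^{L+1}\bar z=G^{L+1}(z^L-z_0^L)+\Delta^{L+1}(z^L-\bar z).
\end{align*}
By independence and Lemma~\ref{lem:coupling}, the two terms have norms at most $C\sqrt\eta$ and $C\sqrt{\kappa\eta}$. Finally, $\Delta^{L+1}\bar z(x)$ has the form $U+U'm(x)$.

(ii) By \eqref{eq:moments}, $|c|\le|\mu|\le\sqrt{2\kappa}$. Write $r_l=|z^l|\ge1$ and $e_l=\E r_l^2-\bar r_l^2$, so that $e_1=\delta$. Independence of the layers gives
\begin{align}
\E f&=b+c\,\E F_1(r_{L-1})+M^{-1/2}\mu\cdot\E D_1^L(z^{L-1}), \label{eq:mean}\\
e_{l+1}&=\E F_2(r_l)-F_2(\bar r_l)+\E D_2^{l+1}(z^l). \label{eq:energy}
\end{align}

Differentiating the Gaussian density gives
\begin{align*}
\frac{d^2}{dr^2}\E u(rZ)=r^{-2}\,\E[u(rZ)(Z^4-5Z^2+2)].
\end{align*}
So $F_1''$ and $F_2''$ are bounded on $[1,\infty)$. Since $2\bar r(r-\bar r)=r^2-\bar r^2-(r-\bar r)^2$, Taylor's formula yields
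\begin{align}
\E F_k(r_l)=F_k(\bar r_l)+\frac{F_k'(\bar r_l)}{2\bar r_l}\,e_l+O\big(\|r_l-\bar r_l\|^2\big),\qquad k=1,2. \label{eq:taylor}
\end{align}
The remainder is $O(\eta)$ by Lemma~\ref{lem:coupling}.

For $l\ge1$, replace $z^l$ by $z_0^l$ inside $D_1$ and $D_2$. By Lemmas~\ref{lem:coupling} and~\ref{lem:lipschitz}, this changes \eqref{eq:mean} by $O(\kappa^{3/2}/M)$ and \eqref{eq:energy} by $O(\kappa/M)$. For $l\ge1$, the law of $z_0^l(x)$ depends only on $|x|$. The new terms are therefore functions of $|x|$. By Lemma~\ref{lem:lipschitz} with $z'=0$, they are $O(\kappa/\sqrt M)$ in \eqref{eq:mean} and $O(\sqrt{\kappa/M})$ in \eqref{eq:energy}.

Now insert \eqref{eq:taylor}, iterate \eqref{eq:energy} from $l=1$ to $L-2$, and collect these functions of $|x|$ in $\rho$. The coefficient of $e_1$ is $cA$, and the total error is $O(|c|\eta+\kappa^{3/2}/M)$.

(iii) Let $S=\Cov(\theta^{L+1})$, and let $S'$ be $S$ with its eigenvalues truncated at $1$. By \eqref{eq:moments} and Cauchy--Schwarz, $\Tr(I-S')\le C\sqrt{\kappa M}$. Put $u=\sum_iv_iz^L(x_i)$. Conditioning on $u$ and using Lemma~\ref{lem:coupling},
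\begin{align*}
\Var(\theta^{L+1}u)\ge\E u^TSu\ge\E u^TS'u\ge\E u_0^TS'u_0-C\sqrt{\kappa/M}.
\end{align*}
Given $G^1,\dots,G^{L-1}$, the first $M$ coordinates of $\sqrt Mu_0$ are i.i.d. Let $q_M$ be the expectation of their conditional variance. Then
\begin{align*}
\E u_0^TS'u_0\ge\frac{q_M}M\sum_{j\le M}S'_{jj}\ge q_M\big(1-C\sqrt{\kappa/M}\big).
\end{align*}
This conditional variance is a continuous function of the Gram matrix of the $z_0^{L-1}(x_i)$, bounded by a multiple of its trace. The Gram matrix converges in probability, and its trace converges in $L^1$ by Lemma~\ref{lem:coupling}. Thus $q_M\to v^TK^\circ v$.

If $S$ is diagonal, so is $S'$. Then $q_M$ can be replaced by the second moment of the same coordinates, which tends to $v^T(K-\one\one^T)v$.
\end{proof}

\paragraph{Consequences for the predictive mean.}
Theorem~\ref{thm:main} involves neither the loss nor the labels. The following form is convenient in applications.

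\begin{corollary}\label{cor:poly}
Let $\beta$ be layerwise with $\kappa\le M$. Uniformly on a sphere centered at $0$, the function $\E f$ is:
\begin{enumerate}
\item within $C(\kappa+1)/\sqrt M$ of a constant;
\item within $C(\kappa+1)^{3/2}/M$ of a constant, if $L\ge2$ and $\varphi$ is odd;
\item within $C(\kappa+1)^{3/2}/M$ of a polynomial of degree at most $2$, if $L\ge2$ and $\theta^1$ is Gaussian. If $\beta\in\cB_D$, this polynomial has no cross terms.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two claims follow from (i) and (ii). For the third, let $\Theta(u,s)=\E\varphi(u+\sqrt sZ)^2$, $z=(x,1)$ and $s_0=|z|^2$. Let $\Theta_u,\Theta_s$ be the partial derivatives at $(0,s_0)$. Then
\begin{align*}
\big|\Theta(u,s)-\Theta(0,s_0)-u\Theta_u-(s-s_0)\Theta_s\big|\le C\,\KL(\cN(u,s)\|\cN(0,s_0)).
\end{align*}
Near $(0,s_0)$ this is Taylor's formula. Away from it, the left side is $O(1+u^2+s)$, and the divergence is at least a multiple of $1+u^2+s$.

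Let $\bar a$ and $\bar\Sigma$ be the averages of the means and covariances of the rows of $\theta^1$. Summing over the rows and using superadditivity,
\begin{align}
\delta(x)=\Theta_u\,\bar a\cdot z+\Theta_s\,z^T(\bar\Sigma-I)z+O(\kappa/M). \label{eq:delta}
\end{align}
It remains to insert this in (ii).
\end{proof}

\begin{remark}
Take any loss $\ell\ge0$ with $\E_\alpha\ell=O(n)$, such as the logistic loss. A posterior with $\cL(\beta)\le\cL(\alpha)$ has $\kappa=O(n/\lambda)$, and $n$ may grow with $M$ in Corollary~\ref{cor:poly}. So the mean of a deep mean-field network cannot approach the product of two input coordinates unless $n/\lambda$ is at least of order $M^{2/3}$.
\end{remark}

\begin{corollary}\label{cor:fixed}
Fix $\lambda>0$. Consider any layerwise family that contains $\alpha$ and is stable under translations. Its near-minimizers satisfy, for every $x$,
\begin{align*}
\E f(x)\longrightarrow\sum_{i=1}^nK^\flat(x,x_i)\,\big[(K^\flat+\lambda I)^{-1}y\big]_i .
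\end{align*}
\end{corollary}

\begin{proof}
Translate the output layer and keep everything else fixed. As a function of $w=\E\theta^{L+1}$, the loss equals
\begin{align*}
\frac12\sum_i\E\big(w\cdot z^L(x_i)-y_i\big)^2+\frac\lambda2|w|^2+\text{constant}.
\end{align*}
By strong convexity, $w$ is within $o(1)$ of the minimizer of this quadratic function. By \eqref{eq:budget} and Lemma~\ref{lem:coupling}, $|\E z^L-\bar z|\to0$, and $\E z^L(z^L)^T-\bar z\bar z^T\to0$ in operator norm. So $w$ is within $o(1)$ of the ridge solution for the features $\bar z(x_i)$, whose kernel is $K^\flat$.
\end{proof}

Thus VI replaces the kernel $K$ of \eqref{eq:bayes} by its part $K^\flat$, which has rank at most two. For ReLU, the limit is a combination of $1$ and $\sqrt{K^{L-1}(x,x)}$. It depends on the labels, as the counterexample of \citet{coker} requires, but it sees only the norm of the input.

\subsection{Weaker Hypotheses}

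We first show that independence is needed at only one place in the network.

\begin{proposition}\label{prop:cut}
Suppose that, for some $l\in\{1,\dots,L\}$, $\beta$ makes $(\theta^1,\dots,\theta^l)$ independent of $(\theta^{l+1},\dots,\theta^{L+1})$. If $|x|=|x'|$ and $u:\R\to[-1,1]$ is $1$-Lipschitz, then
\begin{align*}
|\E u(f(x))-\E u(f(x'))|\le C(\kappa+1)/\sqrt M .
\end{align*}
\end{proposition}

\begin{proof}
Write the lower block as $G+\Delta$ with $\|\Delta\|^2\le2\kappa$, independently of the upper block. Each Gaussian layer has operator norm at most $C\sqrt M$, except with probability $e^{-M}$. When this holds and $|\Delta|\le\sqrt M$, the recursion in the proof of Lemma~\ref{lem:coupling} gives $|z^l-z_0^l|\le C|\Delta|/\sqrt M$. Hence $\E[1\wedge|z^l-z_0^l|^2]\le C\eta$.

Let $\Psi$ be the random function computed by the upper block. For fixed $z,z'$, put $X=\Psi(z)-\Psi(z')$. Under $\alpha$, given hidden layers satisfying the operator norm bound, $X$ is a centered Gaussian with variance at most $C_1|z-z'|^2$. For $t=M\wedge(4C_1|z-z'|^2)^{-1}$, this gives $\E_\alpha e^{t(1\wedge X^2)}\le\sqrt2+L$. By \eqref{eq:DV},
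\begin{align*}
\E_\beta[1\wedge X^2]\le C(\kappa+1)\big(M^{-1}+1\wedge|z-z'|^2\big).
\end{align*}
By independence we may take $(z,z')=(z^l,z_0^l)$, and we obtain
\begin{align*}
\E\big[1\wedge|f(x)-\Psi(z_0^l(x))|^2\big]\le C(\kappa+1)^2/M.
\end{align*}
The claim follows because the law of $\Psi(z_0^l(x))$ depends only on $|x|$.
\end{proof}

We now change the prior. The next theorem allows heavy tails, and any prior on the first $L-1$ layers.

\begin{theorem}\label{thm:prior}
Let $\varphi$ be nondecreasing, and let $\alpha$ be any prior such that:
\begin{enumerate}
\item[(a)] the output weights $a_1,\dots,a_M$ are i.i.d.\ with a fixed law that is not a Dirac mass, and are independent of the hidden layers;
\item[(b)] the rows of $\theta^L$ are independent of each other and of the earlier layers;
\item[(c)] in each of these rows, the weight vector is symmetric in law and independent of the bias $b_j$, which has a fixed law with $\varphi(b_j)$ not almost surely constant.
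\end{enumerate}
There is $c_0>0$, depending only on $\varphi$ and the two fixed laws, with the following property. Let $\beta$ make $\theta^{L+1}$ independent of the hidden layers, with $\theta^{L+1}$ and $z^L(x)$ square integrable. If $\KL(\beta\|\alpha)\le c_0M$, then $\Var f(x)\ge c_0$.
\end{theorem}

\begin{proof}
Let $X=\theta^{L+1}$ and $Y=z^L(x)$. Gram--Schmidt orthogonalization, forwards for $X$ and backwards for $Y$, gives $\Cov X=PP^T$ and $\Cov Y=QQ^T$, with $P$ lower triangular and $Q$ upper triangular. Then $P^TQ$ is triangular, and independence gives
\begin{align}
\Var f(x)\ge\Tr(\Cov X\,\Cov Y)=|P^TQ|^2\ge\sum_{j\le M}P_{jj}^2Q_{jj}^2. \label{eq:triangular}
\end{align}
Here $P_{jj}^2$ is the error of the best affine prediction of $a_j$ from $a_1,\dots,a_{j-1}$, and similarly for $Q_{jj}^2$. Let $\mathcal F_j$ be generated by the first $L-1$ layers and the rows of $\theta^L$ with index above $j$. Then
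\begin{align*}
P_{jj}^2\ge\E\,\Var(a_j\mid a_1,\dots,a_{j-1}),\qquad MQ_{jj}^2\ge\E\,\Var(\varphi(h_j^L)\mid\mathcal F_j).
\end{align*}

There are fixed $p,\omega>0$ such that, under $\alpha$, each of these conditional laws gives mass at least $p$ to two half-lines at distance at least $\omega$. For $a_j$, this is (a). For $\varphi(h_j^L)$, it follows from (b), (c) and monotonicity: $h_j^L\ge b_j$ and $h_j^L\le b_j$ each have conditional probability at least $1/2$, independently of $b_j$.

Let $k_j$ and $k_j'$ be the expected divergences between these conditional laws under $\beta$ and under $\alpha$. The chain rule gives $\sum_j(k_j+k_j')\le c_0M$, so $k_j+k_j'\le2c_0$ for at least $M/2$ indices. For such an index, each conditional divergence is at most $4c_0$ with probability at least $1/2$.

If $c_0\le p^2/8$, Pinsker's inequality then leaves mass at least $p/2$ on each half-line, so the conditional variance is at least $p\omega^2/4$. Hence $P_{jj}^2$ and $MQ_{jj}^2$ are at least $p\omega^2/8$. By \eqref{eq:triangular}, $\Var f(x)\ge p^2\omega^4/128$.
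\end{proof}

Suppose the family contains this prior and $\E_\alpha\ell$ stays bounded. Then \eqref{eq:budget} shows that the variance can fall below $c_0$ only if $\lambda=O(1/M)$, even at a training point.

\section{Example: Deep ReLU Networks}\label{sec:relu}

\paragraph{Framework.}
In this section, $\varphi(u)=g\max(u,0)$ with $g>0$, $L\ge2$, and the inputs have the same norm. Then $m$ and $A$ take the same value at all the $x_i$, and $A>0$.

Let $z_i=(x_i,1)$ and $w\sim\cN(0,I_{d+1})$. To each family of Example~\ref{ex:families} we attach the space $\mathcal T$ of score functions available to one neuron of the first layer:
\begin{itemize}
\item for $\cB_D$, the span of the $w_k$ and $w_k^2-1$;
\item for $\cB_G$, the centered polynomials of degree at most $2$;
\item for $\cB_A$, all centered square integrable functions.
\end{itemize}
Define $\Lambda\psi=(\E[\psi(w)\varphi(w\cdot z_i)^2])_{i\le n}$ and $\mathcal P=\R\one+\Lambda\mathcal T$. On $\mathcal P$, define the seminorm
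\begin{align*}
\Omega(t)=\sqrt{1+m^2}\;\min\{\|\psi\|:\ \psi\in\mathcal T,\ t-A\Lambda\psi\in\R\one\}.
\end{align*}

By Gaussian integration by parts, $\mathcal P$ consists of the values at the $x_i$ of the polynomials of degree at most $2$ for $\cB_G$, and of those without cross terms for $\cB_D$. The functions $\varphi(w\cdot z_i)^2$ fail to be $C^2$ on distinct hyperplanes, so together with $1$ they are linearly independent. Hence $\mathcal P=\R^n$ for $\cB_A$.

Let $V_0=\Tr(K-\one\one^T)$ for $\cB_D$, and $V_0=\Tr K^\circ$ for the other two families. For near-minimizers, write
\begin{align*}
t_M=(\E f(x_i))_{i\le n},\qquad V_M=\sum_i\Var f(x_i),
\end{align*}
so that $\cL(\beta_M)=\frac12|t_M-y|^2+\frac12V_M+\lambda\kappa$.

\begin{theorem}\label{thm:phases}
Consider near-minimizers in $\cB_D$, $\cB_G$ or $\cB_A$, with $\lambda\to0$ and $\lambda M\to\infty$.
\begin{enumerate}
\item[(a)] If $\lambda M^{2/3}\to\infty$ and $\lambda\sqrt M\to\tau\in[0,\infty]$, then
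\begin{align*}
t_M\longrightarrow\operatorname*{argmin}_{t\in\mathcal P}\ \tfrac12|t-y|^2+\tau\,\Omega(t).
\end{align*}
For $\tau=\infty$, this means the projection of $y$ on the constants.
\item[(b)] If $\lambda M^{2/3}\to0$, then $t_M\to y$.
\end{enumerate}
In both cases, $V_M\to V_0$.
\end{theorem}

The upper bounds use posteriors that leave the middle layers at the prior. The signal travels through the \emph{variance} of their preactivations.

\begin{lemma}\label{lem:construction}
Let the rows of $\theta^1$ be independent with uniformly bounded fourth moments, and suppose $\delta_i:=\delta(x_i)\to0$. Let $\theta^2,\dots,\theta^L$ follow the prior. Let $\theta^{L+1}$ be Gaussian with mean $(c\one/\sqrt M,b)$, where $c=o(\sqrt M)$. Let its covariance $S$ be the identity, except for a fixed variance $\sigma^2\le1$ along the bias and, for $\cB_G$ and $\cB_A$, along $(\one,0)$. Then
\begin{align*}
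\E f(x_i)=b+cm+cA\delta_i+O\big(|c|(\delta_i^2+M^{-1})\big),\qquad
\sum_i\Var f(x_i)\le V_0+C\sigma^2+o(1).
\end{align*}
The output layer contributes $(b^2+c^2)/2+O_\sigma(1)$ to $\kappa$.
\end{lemma}

\begin{proof}
By independence, $\Var(r_1^2)\le C/M$, so $r_1$ is within $C/\sqrt M$ of $\|r_1\|$ in $L^2$. The first step of the proof of Lemma~\ref{lem:coupling} propagates this. Each $r_l$ is within $C/\sqrt M$ of a constant, which is itself within $C|\delta_i|$ of $\bar r_l$. Since $D_1^l=0$ and $D_2^l=0$ for $l\ge2$, the mean follows from \eqref{eq:mean}--\eqref{eq:taylor}.

Let $\bar\varphi=M^{-1}\sum_j\varphi(h_j^L)$. Conditioning on $r_{L-1}$ gives $\Var\bar\varphi\le C/M$ and $\E\bar\varphi\to m$. Now $\Var f=\E(z^L)^TSz^L+c^2\Var\bar\varphi$, and the last term tends to $0$. Moreover $(z^L)^TSz^L$ equals $r_L^2-(1-\sigma^2)$ for $\cB_D$, and $r_L^2-(1-\sigma^2)(1+\bar\varphi^2)$ otherwise. This gives the variance. The divergence is given by the Gaussian formula in \eqref{eq:moments}.
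\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
By \eqref{eq:budget}, $\kappa=o(M)$. Theorem~\ref{thm:main}(iii) therefore gives
\begin{align}
V_M\ge V_0-o(1). \label{eq:V}
\end{align}

\emph{Step 1: the first layer.} Let $\kappa_1$ be the divergence of $\theta^1$, and let $\delta=(\delta_i)_i$. We claim that there is $\psi\in\mathcal T$ with
\begin{align}
\delta=\Lambda\psi+O(\kappa/M),\qquad \tfrac12M\|\psi\|^2\le(1+o(1))\,\kappa_1. \label{eq:score}
\end{align}

For the Gaussian families, take
\begin{align*}
\psi(w)=\bar a\cdot w+\tfrac12\big(w^T(\bar\Sigma-I)w-\Tr(\bar\Sigma-I)\big).
\end{align*}
The first relation is then \eqref{eq:delta}. The Gaussian divergence in \eqref{eq:moments} is convex in the mean and covariance. With superadditivity, this gives
\begin{align*}
\kappa_1/M\ge\KL(\cN(\bar a,\bar\Sigma)\|\cN(0,I))=(1+o(1))\,\|\psi\|^2/2.
\end{align*}

For $\cB_A$, let $\bar\nu$ be the average law of the rows. Its divergence from $\cN(0,I)$ is at most $\kappa_1/M$. Let $E$ be the span of the centered versions of the functions $\varphi(w\cdot z_i)^2$. Define $\psi\in E$ by $\E[\psi F]=\E_{\bar\nu}F$ for all $F\in E$, so that $\delta=\Lambda\psi$. For $F\in E$ with $\|F\|=1$ and small $t$, we have $\ln\E e^{tF}\le t^2/2+Ct^3$. Applying \eqref{eq:DV} with $t=\sqrt{2\kappa_1/M}$ and $F=\psi/\|\psi\|$ proves \eqref{eq:score}.

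\emph{Step 2: lower bound in (a).} Here $\kappa=o(M^{2/3})$. By Theorem~\ref{thm:main}(ii) and \eqref{eq:score}, $t_M=t_M'+o(1)$, where
\begin{align*}
t_M'=(b+cm+\rho)\one+A\Lambda(c\psi)\in\mathcal P,\qquad |c|\,\|\psi\|=O(\kappa/\sqrt M).
\end{align*}
If $\tau=\infty$, then $\kappa=o(\sqrt M)$, so $t_M$ approaches the constants.

If $0<\tau<\infty$, then $\kappa=O(\sqrt M)$. So $\rho$, $|c|\,\|\psi\|$ and $t_M$ are bounded, which forces $b=-cm+O(1)$. Also $c=O(M^{1/4})$. By \eqref{eq:moments}, \eqref{eq:score} and the arithmetic--geometric mean inequality,
\begin{align*}
\kappa\ge\kappa_1+\frac{b^2+c^2}2
&\ge\frac{M\|\psi\|^2+(1+m^2)c^2}2-o(\sqrt M)\\
&\ge\sqrt M\,\Omega(t_M')-o(\sqrt M).
\end{align*}
For every finite $\tau$, including $\tau=0$, we obtain
\begin{align}
\cL(\beta_M)\ge\tfrac12|t_M'-y|^2+\tau\,\Omega(t_M')+\tfrac12V_M-o(1). \label{eq:lower}
\end{align}

\emph{Step 3: upper bound in (a).} Let $t=t_0\one+A\Lambda\psi$ with $\psi\in\mathcal T$ nonzero. For $\cB_A$, take $\psi$ bounded, which is enough by density. Draw the rows of $\theta^1$ independently from a law $\nu_\eps$ with score $\psi$ at $\eps=0$. For the Gaussian families, $\nu_\eps$ is Gaussian with mean and covariance affine in $\eps$. For $\cB_A$, it has density $1+\eps\psi$ with respect to $\cN(0,I)$. Then $\delta=\eps\Lambda\psi+O(\eps^2)$ and $\kappa_1=(1+o(1))M\eps^2\|\psi\|^2/2$.

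Apply Lemma~\ref{lem:construction} with
\begin{align*}
\eps^4=\frac{1+m^2}{M\|\psi\|^2},\qquad c=1/\eps,\qquad b=t_0-cm .
\end{align*}
The mean tends to $t$, and $\kappa=(1+o(1))\sqrt{M(1+m^2)}\,\|\psi\|$. A constant $t$ is obtained with $c=0$ and $\kappa=O_\sigma(1)$. Letting $\sigma\to0$ after $M\to\infty$, we get
\begin{align*}
\limsup\,\cL(\beta_M)\le\min_{t\in\mathcal P}\big[\tfrac12|t-y|^2+\tau\,\Omega(t)\big]+\tfrac12V_0,
\end{align*}
where the minimum is over constants if $\tau=\infty$. The function in brackets is strongly convex. Comparison with Step~2 and \eqref{eq:V} gives the limits of $t_M$ and $V_M$.

\emph{Step 4: proof of (b).} For $a\in\R^{d+1}$, let $J(a)=(\E\varphi((a+w)\cdot z_i)^2)_{i\le n}$. We claim that the vectors $J(a)$ and $\pm\one$ generate $\R^n$ as a convex cone.

Otherwise, some $v\ne0$ satisfies $v\cdot\one=0$ and $v\cdot J(a)\le0$ for all $a$. The $z_i$ have equal norms, so the average of $J(a)$ over $a\sim\cN(0,I)$ is a multiple of $\one$. Hence $v\cdot J(a)=0$ for all $a$. Replacing $a$ by $Ra$, dividing by $R^2$ and letting $R\to\infty$ gives $\sum_iv_i\varphi(a\cdot z_i)^2=0$. This contradicts linear independence.

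Since $J(0)\in\R\one$, we can thus write $y=y_0\one+A\sum_k\pi_k(J(a_k)-J(0))$, a finite sum with $\pi_k\ge0$. For each $k$, translate $\lfloor\pi_kM^{2/3}\rfloor$ rows of the prior of $\theta^1$ by $a_k$, using different rows for different $k$. Apply Lemma~\ref{lem:construction} with $c=M^{1/3}$ and $b=y_0-cm$. The mean is $y+O(M^{-1/3})$, and $\kappa=O(M^{2/3})$. Hence $\limsup\cL(\beta_M)\le V_0/2$, and \eqref{eq:V} concludes the proof.
\end{proof}

\begin{remark}
In the Bayesian limit \eqref{eq:bayes}, the prior acts on the mean as the squared norm $\frac12t^TK^{-1}t$. Under layerwise VI, the same prior acts as $\sqrt M\,\Omega(t)$, which diverges with the width and is \emph{not} squared. Like the $\mathcal L^1$ penalty, $\Omega$ has a kink. By the smoothing argument of \citet[Section 5.6]{wco}, a penalty with a kink cannot come from a prior on $t$ through a smooth translation family.
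\end{remark}

\section{Tuning the Penalty Factor}\label{sec:factor}

By Theorem~\ref{thm:main}(iii), the Bayesian variance can be reached only if $\lambda=O(1/M)$. We show that the mean then overfits. In this section $L\ge1$ is arbitrary, and the inputs need not have equal norms.

\begin{assumption}\label{ass:activation}
The Lipschitz activation $\varphi$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\varphi(u)-g\max(u,0)$ is bounded for some $g>0$, as for ReLU, GELU, ELU and softplus;
\item[(b)] $\varphi$ has distinct finite limits at $\pm\infty$, as for $\tanh$ and the sigmoid.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:cold}
Under Assumption~\ref{ass:activation}, consider near-minimizers in $\cB_D$, $\cB_G$ or $\cB_A$. If $\lambda=O(1/M)$, then $t_M\to y$. If $\lambda M\to0$, then also $V_M\to0$.
\end{theorem}

The proof inserts a small deterministic network into the posterior. This network must tolerate the noise produced by the other neurons.

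\begin{lemma}\label{lem:robust}
For all $R,\eps>0$, there is a finite network
\begin{align*}
p^1=W^1x+k^1+\xi^1,\qquad p^l=W^l\varphi(p^{l-1})+k^l+\xi^l\quad(2\le l\le L),
\end{align*}
with output $W^{L+1}\varphi(p^L)+k^{L+1}$, that has two properties. First, $|W^l|\le\eps$ for $2\le l\le L+1$. Second, its output at $x_i$ is within $\eps$ of $y_i$ in $L^2$, whenever each coordinate of each noise vector $\xi^l$ has $L^2$ norm at most $R$. No independence is required.
\end{lemma}

\begin{proof}
In case (a), take an interpolating network for the activation $g\max(u,0)$, with no biases after the first layer. One hidden layer is enough to interpolate, and the next layers copy it. Multiply the first layer by $\zeta^{-L}$ and the others by $\zeta\le1$. By homogeneity, the noiseless output is unchanged. The noise and the bounded change of activation perturb each hidden layer by $O(1)$ in $L^2$, uniformly in $\zeta$. They therefore perturb the output by $O(\zeta)$. Take $\zeta$ small.

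In case (b), we may assume that the limits are $\pm1$, since an affine change of $\varphi$ can be absorbed by the next layer. Projecting the inputs on a generic line, write $y_i=q_0+\sum_{k\le n}q_ks_k(x_i)$, where $s_k$ is the sign of an affine function that vanishes at no $x_i$.

Layer $l$ will contain $N_l$ copies of each $s_k$. In the first layer, the preactivation is $\Gamma$ times the affine function. In later layers, it is $\Gamma$ times the average of the previous copies. As $\Gamma\to\infty$, each activation tends to $s_k(x_i)$ in $L^2$, uniformly in the noise and in the $N_l$. This follows by induction, because $\varphi$ is bounded. Fix $\Gamma$ large. Then $|W^l|^2=n\Gamma^2N_l/N_{l-1}$ for $2\le l\le L$, and $|W^{L+1}|^2\le|q|^2/N_L$. These are small if $N_1\gg\dots\gg N_L\gg1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
\emph{Step 1: a cheap translation.} Let $\beta$ be layerwise with $\kappa\le C_0M$, and with a centered output layer of covariance at most $I$. Fix $\eps\in(0,1)$. We claim that, for large $M$, a deterministic translation of $\theta$ increases $\kappa$ by at most $C\eps M$ and produces a network $\tilde f$ with
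\begin{align}
\|\tilde f(x_i)-f(x_i)-y_i\|\le C\eps\quad\text{for all }i. \label{eq:shift}
\end{align}
Here $C$ depends on $C_0$ but not on $\eps$.

Take the network of Lemma~\ref{lem:robust}, with $R$ specified below. Place its neurons at uniformly random distinct positions in each layer, independently of $\theta$ and across layers. Add $W^1$, the matrices $\sqrt MW^l$ for $l\ge2$, and the biases $k^l$ to the corresponding entries of $\theta$.

The selected neurons follow the recursion of Lemma~\ref{lem:robust}, where $\xi^l$ consists of the selected coordinates of $\theta^l\tilde z^{l-1}$. This vector does not depend on the positions chosen in layer $l$, and $\tilde z^{l-1}$ is independent of $\theta^l$. By \eqref{eq:op}, each coordinate of $\xi^l$ has $L^2$ norm
\begin{align*}
M^{-1/2}\|\theta^l\tilde z^{l-1}\|\le C\|\tilde z^{l-1}\|.
\end{align*}

The difference $\tilde h^l-h^l$ is the sum of $\theta^l(\tilde z^{l-1}-z^{l-1})$ and of the contribution of the finite network. By induction and \eqref{eq:op}, both have $L^2$ norm bounded in $M$, so $\|\tilde z^l-z^l\|\le C_{R,\eps}/\sqrt M$. Since $\|z^l\|\le C$ by Lemma~\ref{lem:coupling}, the noise bound holds for large $M$ with an $R$ that does not depend on $\eps$.

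Now $\tilde f-f$ is the output of the finite network plus $\theta^{L+1}(\tilde z^L-z^L)$. By the hypothesis on the output layer, the last term has norm at most $\|\tilde z^L-z^L\|=o(1)$. So \eqref{eq:shift} holds in mean square over the positions, and hence for some fixed positions.

The translation $D$ satisfies $|D|^2\le L\eps^2M+C_{R,\eps}$. It changes $\kappa$ by $D\cdot\E\theta+|D|^2/2$, and $|\E\theta|\le\sqrt{2C_0M}$. The claim follows.

\emph{Step 2: comparison.} It suffices to treat subsequences along which $\lambda M$ converges.

Suppose first that the limit is positive, so that $\kappa=O(M)$ by \eqref{eq:budget}. Replace the output layer of $\beta_M$ by $\cN(0,S')$, with $S'$ as in the proof of Theorem~\ref{thm:main}(iii). The result stays in the family. By \eqref{eq:moments}, its divergence is no larger. Its output $f'$ satisfies
\begin{align*}
\E f'(x_i)^2=\E(z^L)^TS'z^L\le\Var f(x_i).
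\end{align*}
Applying Step~1 gives a member of the family with loss at most
\begin{align*}
\tfrac12V_M+\lambda\kappa+C\eps=\cL(\beta_M)-\tfrac12|t_M-y|^2+C\eps.
\end{align*}
Since $\beta_M$ is a near-minimizer and $\eps$ is arbitrary, $t_M\to y$.

Suppose now that $\lambda M\to0$. Apply Step~1 to the prior with its output layer replaced by $\cN(0,\sigma^2I)$. This gives $\inf\cL\le C\sigma^2+C_\sigma\eps+o(1)$. Hence $\cL(\beta_M)\to0$, so $t_M\to y$ and $V_M\to0$.
\end{proof}

\begin{corollary}\label{cor:never}
Suppose that Assumption~\ref{ass:activation} holds, $n\ge3$ and $y\ne0$. Take any sequence of penalty factors, possibly depending on the data, and any near-minimizers in $\cB_D$, $\cB_G$ or $\cB_A$. For every $s^2>0$, the pair formed by the mean and covariance of $(f(x_i))_{i\le n}$ stays at a positive distance from the Bayesian limit \eqref{eq:bayes} as $M\to\infty$.
\end{corollary}

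\begin{proof}
We first check that $K$ is positive definite. The continuous function $\varphi$ is not a polynomial, so the functions $x\mapsto\varphi(w\cdot(x,1))$ span a dense subspace of the continuous functions on any compact set \citep{leshno}. Thus $K^1$ is positive definite. If $K^{l-1}$ is, then $(H(x_i))_i$ has full support. As $\varphi$ is not constant, $\sum_iv_i\varphi(H(x_i))$ vanishes almost surely only for $v=0$, and so $K^l$ is positive definite too.

Suppose that the pair converges to \eqref{eq:bayes} along a subsequence. We may assume that $\lambda M$ is bounded or tends to infinity along it.

In the first case, $t_M\to y$ by Theorem~\ref{thm:cold}. But $y\ne K(K+s^2I)^{-1}y$.

In the second case, $\kappa=o(M)$. Since $K^\flat$ has rank at most $2$, there is a unit vector $v$ with $K^\flat v=0$. By Theorem~\ref{thm:main}(iii), the limiting variance along $v$ is at least $v^TKv$. This is strictly more than in \eqref{eq:bayes}.
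\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Width and number of parameters.}
A deep network has about $M^2$ parameters, but the last transition occurs at $\lambda\asymp1/M$. The reason is that the variance can be reduced through the output layer alone. Theorem~\ref{thm:phases} and Theorem~\ref{thm:cold} also show that the three scales $M^{1/2}$, $M^{2/3}$ and $M$ in Theorem~\ref{thm:main} cannot be improved in general.

\paragraph{Ways around the obstruction.}
The exact posterior has a bounded divergence from the prior and does learn the data. The obstruction therefore comes from the independence between layers, and families such as that of \citet{ober} escape it. It also needs hidden weights that are random under the prior. If the prior freezes them at one draw, the model is a linear regression, and Gaussian VI on the output layer is exact. Priors whose output weights become sparse as $M$ grows are outside Theorem~\ref{thm:prior} as well.

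\paragraph{Cases left open.}
We have not identified the limit of the mean for Gaussian families at $\lambda\asymp M^{-2/3}$, nor the limit of the variance at $\lambda\asymp M^{-1}$. For odd activations and $L\ge2$, Corollary~\ref{cor:poly} shows that the mean is constant on spheres when $\lambda\gg M^{-2/3}$, but we have not located the onset of interpolation. The limit theorems keep the depth and the dataset fixed and use the square loss. They describe near-minimizers of \eqref{eq:loss}, which an optimizer stopped early need not reach.

\section{Conclusion}

In wide networks with the initialization prior, layerwise VI needs a penalty factor that vanishes with the width in order to learn any dependence on the direction of the input. This cold posterior effect occurs even when the prior and the likelihood are correctly specified. For deep ReLU networks with Gaussian posteriors, its thresholds are $M^{-1/2}$, $M^{-2/3}$ and $M^{-1}$. Lowering the penalty factor lets the network fit the data, but never yields the Bayesian posterior. With this prior, that requires dependence between the layers.

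\end{document}
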